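# The Worst-Case Age of Incorrect Information of N-ary Sources With Hybrid ARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which $N$-state source is the hardest to monitor under the Age of Incorrect Information (AoII). We use the model of Bountrogiannis et al.: packets take one slot, the receiver holds its last decoded sample, errors are handled by hybrid ARQ, and the transmission rate is at most $R$. Let $q$ be the probability that a first packet is decoded. If $q\ge 1/2$ and $qR\ge\min\{5/18,\,135/N\}$, the largest optimal AoII over irreducible Markov sources is exactly $N-1$. If the rate inequality is strict, only the uniform i.i.d. source attains it. Under the same conditions, one policy that does not know the source guarantees an expected long-term average of at most $N-1$ on every individual sequence. No policy has this guarantee when $q<1/2$. For $N\ge4$ and all $q$ and $R$, the worst-case AoII is within absolute constant factors of $N+1/(qR)$, whatever the combining gain. In contrast, there are sources on which every single-threshold policy has an AoII exponential in $N$.

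## I. Introduction

A remote monitor is useful only while its view of the source is close to the truth. The Age of Information [2] measures how old that view is. The Age of Incorrect Information (AoII) [3] measures how long it has been wrong. For a source $S_t$ and an estimate $W_t$, it is

$$\delta_t\triangleq t-\max\{\tau\le t: S_\tau=W_\tau\}.$$

Optimal policies were first derived for structured sources, including symmetric chains [3], [4] and birth–death chains [5]. General chains are treated in continuous time in [6], in discrete time in [7], and with pull-based updates in [8], [9]. Learning an unknown source parameter is studied in [10]. Worst-case analyses of the Age of Information, such as [11], make the channel adversarial.

The closest work is that of Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis [1]. They admit every irreducible $N$-state source, under hybrid ARQ (HARQ) and a rate constraint. They evaluate a class $\mathcal F(S,W,r)$ of multiple-threshold policies and a class $\mathcal F(1)$ of single-threshold policies for a given transition matrix.

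Once every matrix is allowed, one can ask which is the worst. The answer is not evident. A slow source stays away from a stale estimate for a long time, while a fast source may invalidate every packet before it arrives. To our knowledge, earlier work has not determined the worst case or its order of growth.

Our contributions are the following, where $q$ is the decoding probability of a first packet and $R$ is the rate budget.

- For $q\ge1/2$, we give a randomized policy whose expected AoII is exactly the number of distinct symbols seen so far, minus one, on every sequence and in every slot.
- We derive a hitting-time identity for the AoII of any policy on an irreducible Markov source. It shows that the uniform i.i.d. source is the unique hardest one when $q\ge1/2$ and $qR>\min\{5/18,135/N\}$.
- For $q\ge1/2$, we retain the exact long-term guarantee $N-1$ with a rate of order $1/N$. This order is necessary. The condition $q\ge1/2$ is also necessary for a guarantee on all sequences.
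- For $N\ge4$, we determine the worst case up to absolute constants for every decoder and rate.
- We show that $\mathcal F(1)$ can be exponentially worse than the optimum.

Several tools come from other fields. Waiting for one stored sample to recur is the principle of Brent's cycle detection [12]. The replacement rule of Section IV is that of reservoir sampling [13], and the weight-preserving step in its analysis is that of Ting's Unbiased Space Saving [14] with one bin. There a match increments the counter, whereas here it resets it. Counting distinct elements by discarding an item's weight whenever it recurs is the idea of [15]. Section V uses Blackwell's approachability argument [16].

## II. Problem Definition

### A. Communication Model

We follow [1]. The source takes values in $\{1,\dots,N\}$, with $N\ge2$, and is independent of the channel and of the transmitter's randomization. In slot $t$, the transmitter sees $S_t$ and either waits ($y_t=0$) or transmits ($y_t=1$). Feedback is instantaneous.

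A packet is decoded with probability $d(r_t)\in(0,1)$, where $d$ is non-decreasing and $r_t$ counts the packets already received for the current sample. The count returns to zero after a wait, a success, or a change of the source. We write

$$q\triangleq d(0),\qquad \rho\triangleq qR .$$

Let $z_t=1$ if a packet is decoded in slot $t$, and $z_t=0$ otherwise. We call this event a *delivery*. Then

$$W_{t+1}=\begin{cases}S_t,&z_t=1,\\ W_t,&z_t=0,\end{cases}\qquad \delta_{t+1}=(\delta_t+1)\,\mathbf 1\{S_{t+1}\ne W_{t+1}\}.$$

The system starts with $W_0=S_0$ and $\delta_0=r_0=0$.

For $\beta\le q$, to *deliver with probability $\beta$* means to transmit with probability $\beta/d(r_t)$. A policy described by delivery probabilities is *implementable* if all of them are at most $q$. Every policy satisfies

$$\mathbb E[y_t]\le \mathbb E[z_t]/q. \tag{1}$$

### B. Optimization Problem

Fix $R\in(0,1]$. For an irreducible transition matrix $P=(p_{s,w})$, let $J^*(P,R)$ be the value of the problem in [1]. It is the infimum, over causal policies, of $\limsup_T \frac1T\sum_{t<T}\mathbb E[\delta_t]$ subject to $\limsup_T \frac1T\sum_{t<T}\mathbb E[y_t]\le R$.

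**Definition 1 (Worst-Case Problems).** The *Markov worst case* is

$$J_{\rm M}(N,R)\triangleq\sup_P J^*(P,R),$$

where $P$ ranges over irreducible $N$-state sources. The *universal worst case* $J_{\rm U}(N,R)$ is the infimum over causal policies of

$$\limsup_{T\to\infty}\ \max_{s_0,\dots,s_{T-1}}\frac1T\sum_{t<T}\mathbb E[\delta_t]\quad\text{subject to}\quad \limsup_{T\to\infty}\ \max_{s_0,\dots,s_{T-1}}\frac1T\sum_{t<T}\mathbb E[y_t]\le R .$$

In the second problem, the source is a fixed sequence that the transmitter sees one symbol at a time. Conditioning on the source path gives $J_{\rm M}\le J_{\rm U}$.

## III. The Worst-Case AoII

The following theorem collects our answer.

**Theorem 1.** Let $\rho_N\triangleq\min\{5/18,\,135/N\}$.

(a) If $q\ge1/2$ and $qR\ge\rho_N$, then
$$J_{\rm M}(N,R)=J_{\rm U}(N,R)=N-1 .$$

(b) If $q\ge1/2$ and $qR>\rho_N$, then an irreducible $P$ has $J^*(P,R)=N-1$ if and only if $p_{s,w}=1/N$ for all $s,w$.

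(c) For $N\ge4$ and all $d$ and $R$,
$$\max\Big\{N-1,\ \frac1{54qR}\Big\}\le J_{\rm M}(N,R)\le J_{\rm U}(N,R)\le\Big(\sqrt N+\sqrt{\tfrac{e}{qR}}\Big)^2-1 .$$

(d) If $q<1/2$, then $J_{\rm U}(N,R)>N-1$ for every $R$.

*Proof.* For the uniform i.i.d. source, every causal policy has $\mathbb E[\delta_{t+1}]=(1-1/N)(\mathbb E[\delta_t]+1)$. Hence $J^*=N-1$ for that source, and $J_{\rm M}\ge N-1$ always.

The upper bound in (a) follows from (1), together with Theorem 2 when $\rho_N=5/18$ and Theorem 4(b) otherwise. The upper bound in (c) is Theorem 4(a). Part (b) is proved in Appendix A. The remaining lower bound in (c) and part (d) are proved in Appendix D. ∎

For $q\ge1/2$ and $N\ge4$, the least rate at which the worst case equals $N-1$ therefore lies between $1/(54q(N-1))$ and $135/(qN)$. None of the bounds involves $d(1),d(2),\dots$, so packet combining cannot change the order of the worst case.

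## IV. The Harmonic Policy

**Definition 2.** The *harmonic policy* waits when $\delta_t=0$ and otherwise delivers with probability $1/(\delta_t+1)$.

This policy is implementable when $q\ge1/2$. It uses neither $P$ nor $N$.

### A. Analysis for Individual Sequences

**Theorem 2.** Let $q\ge1/2$. Under the harmonic policy, for every source sequence and every $t$,

$$\mathbb E[\delta_t]=\big|\{s_0,\dots,s_t\}\big|-1 .$$

Moreover, $\sum_{t<T}\mathbb E[z_t]\le 5T/18$ for every $T$.

*Proof.* Let $B_t(w)\triangleq\mathbb E[(\delta_t+1)\mathbf 1\{W_{t+1}=w\}]$, with $B_{-1}\equiv0$. For $w\ne s_t$, the dynamics give
$$\mathbb E[\delta_t\mathbf 1\{W_t=w\}]=B_{t-1}(w).$$

Given the past, $W_{t+1}=s_t$ with probability $1/(\delta_t+1)$. This holds also when $\delta_t=0$, so $B_t(s_t)=1$. An estimate $w\ne s_t$ is kept with probability $\delta_t/(\delta_t+1)$, so $B_t(w)=B_{t-1}(w)$.

Thus $B_t$ is the indicator of $\{s_0,\dots,s_t\}$. Summing over $w$ proves the first claim.

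For the second, cut the horizon before each slot with $\delta_t=0$. On a piece of length $L$, the conditional delivery probabilities sum to $\sum_{j=2}^L 1/j$. This is at most $5L/18$ for $L\le3$, and every further term is at most $1/4<5/18$. ∎

### B. Consequences for Markov Sources

For an irreducible source, define

$$H(s,w)\triangleq\mathbb E\big[\min\{t\ge1:S_t=w\}\mid S_0=s\big],\qquad \Delta(s,w)\triangleq H(s,w)-H(s,s).$$

Thus $\Delta(s,w)$ is the expected waiting time saved by replacing the estimate $w$ with the current sample $s$ and then holding it.

**Theorem 3.** Let $h(s,w)\triangleq H(s,w)\mathbf 1\{s\ne w\}$ and $U_t\triangleq\delta_t\,h(S_t,W_t)-\sum_v h(S_t,v)$. For every irreducible source, every decoder and every causal policy,

$$\sum_{t<T}\mathbb E[\delta_t]=(N-1)T-\sum_{t<T}\mathbb E\Big[\big((\delta_t+1)z_t-1\big)\Delta(S_t,W_t)\Big]+\mathbb E[U_0-U_T]. \tag{2}$$

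The last term is bounded above by a constant depending only on $P$.

*Proof.* Given the history up to and including $z_t$, the mean of $h(S_{t+1},v)$ is $H(S_t,v)-1$. Also, $\delta_{t+1}h(S_{t+1},W_{t+1})=(\delta_t+1)h(S_{t+1},W_{t+1})$. The conditional mean of $U_{t+1}$ is therefore

$$(\delta_t+1)\big(H(S_t,W_t)-z_t\Delta(S_t,W_t)-1\big)-\sum_v h(S_t,v)-H(S_t,S_t)+N .$$

Since $\delta_th(S_t,W_t)=\delta_tH(S_t,W_t)$, this equals

$$U_t+N-1-\delta_t-\big((\delta_t+1)z_t-1\big)\Delta(S_t,W_t).$$

Taking expectations and summing gives (2). Finally, $U_0\le0$ and $U_T\ge-N\max h$. ∎

The class $\mathcal F(S,W,r)$ of [1] consists of the policies that transmit exactly when $\delta\ge n(s,w,r)$. We allow $n=\infty$.

**Corollary 1.** Let $q\ge1/2$ and let the source be irreducible. Set $n(s,w,r)=1$ if $\Delta(s,w)>0$, and $n(s,w,r)=\infty$ otherwise. With no rate constraint, this policy has average AoII at most $N-1$.

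*Proof.* If $\Delta>0$, then $\delta_t\ge1$ and $(\delta_t+1)d(r_t)\ge1$. If $\Delta\le0$, then $z_t=0$. In both cases the summand subtracted in (2) has non-negative conditional mean. ∎

## V. $\psi(k,K)$: The Class of Pooled Policies

The harmonic policy is wasteful just after a synchronization, when $\delta_t$ is small. Imposing a pause saves transmissions but adds AoII, and the uniform source leaves no slack in the bound $N-1$.

We make three changes. First, the realized age is replaced by a virtual age shared by all outcomes with the same estimate. Second, the transmitter sleeps for a random time after synchronizing. Third, a small extra delivery probability, proportional to the probability of waking, recovers the AoII lost by sleeping.

Fix real parameters $k\ge1$ and $0\le K\le\min\{k,N/12\}$, and fix a source sequence. Let $x_t(w)$ be the probability that the transmitter ends slot $t$ awake with $W_{t+1}=w$. Starting from $x_{-1}\equiv c_{-1}\equiv0$, define

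$$\omega_t\triangleq\frac1k\Big(1-\sum_{w\ne s_t}x_{t-1}(w)\Big),\qquad \gamma_t\triangleq\frac{K\omega_t}{N},$$

$$c_t(w)\triangleq\begin{cases}1,&w=s_t,\\(1-\gamma_t)\,c_{t-1}(w),&w\ne s_t.\end{cases}$$

For symbols already seen, the *virtual age* is $a_t(w)\triangleq c_t(w)/x_t(w)$.

**Definition 3.** In slot $t$, the policy $\psi(k,K)$ first goes to sleep, or stays asleep, if $\delta_t=0$. It then takes one of two actions.

- If asleep, it wakes with probability $1/k$. When $\delta_t=0$ it tosses a coin and does not transmit. When $\delta_t>0$ it delivers with probability $1/k$, and wakes exactly when a delivery occurs.
- If awake with $W_t=w$, it delivers with probability
$$\beta_t(w)\triangleq1-(1-\gamma_t)\frac{a_{t-1}(w)}{a_{t-1}(w)+1}.$$

Here $\omega_t$ is the probability of waking in slot $t$. Put $m_t\triangleq\sum_{w\ne s_t}\beta_t(w)x_{t-1}(w)$. Then

$$x_t(s_t)=m_t+\omega_t,\qquad a_t(s_t)=1/x_t(s_t)\ge1, \tag{3}$$

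and, for previously seen $w\ne s_t$,

$$x_t(w)=(1-\beta_t(w))\,x_{t-1}(w),\qquad a_t(w)=a_{t-1}(w)+1 . \tag{4}$$

In particular, $x_t(w)>0$ for every symbol already seen. The transmitter computes all these quantities from the observed symbols, with $O(N)$ operations per slot.

### A. Analysis of $\psi(k,K)$

**Proposition 1.** If $q\ge1/2$ and $k\in\{1\}\cup[2,\infty)$, then $\psi(k,K)$ is implementable.

Now let $\psi(k,K)$ be any implementable pooled policy, with $K=0$ or $N\ge6$. Put $\Omega\triangleq\sum_{t<T}\omega_t\le T/k$. For every sequence, every $T$ and every $\varepsilon>0$,

$$\sum_{t<T}\mathbb E[z_t]\le3\Omega+2(N+k), \tag{5}$$

$$\sum_{t<T}\mathbb E[\delta_t+1]\le(1+\varepsilon)\Big[(N+K)T-\frac{NK}{3}\Omega+N^2\Big]+\Big(1+\frac1\varepsilon\Big)k(k-1)(\Omega+1). \tag{6}$$

*Proof.* Inequality (5) follows from an entropy potential, and (6) extends the calculation in Theorem 2. See Appendix B. ∎

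The same quantity $\Omega$ appears in both bounds. For suitable $k$ and $K$, a sequence that causes many deliveries also receives a reduction in AoII.

### B. Choice of the Parameters

**Theorem 4.**

(a) For all $q$ and $R$, the policy $\psi(e/\rho,0)$ is implementable and has $\mathbb E[y_t]\le R$ in every slot. Its long-term average AoII is at most $(\sqrt N+\sqrt{e/\rho})^2-1$, uniformly over source sequences.

(b) If $q\ge1/2$ and $N\ge135$, there are a policy and a constant $C_N$ such that, for every sequence and every $T$,

$$\sum_{t<T}\mathbb E[\delta_t]\le(N-1)T+C_NT^{3/4},\qquad \sum_{t<T}\mathbb E[z_t]\le\frac{135}{N}T+C_NT^{3/4}.$$

*Proof.* For (b), we choose $(k,K)$ so that $\Omega$ cancels in a Lagrangian combination of (5) and (6), and then adapt the multiplier between blocks. See Appendix C. ∎

## VI. $\mathcal F(1)$: The Worst Case of Single-Threshold Policies

A policy in $\mathcal F(1)$ transmits exactly when $\delta_t\ge n$. Like the harmonic policy, it ignores the values of the source and the estimate. Once its threshold is crossed, however, it may overwrite every sample before that sample has time to recur.

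**Proposition 2.** Let $N=2\ell\ge4$ and suppose $\Lambda\triangleq(1-q)^{-(\ell-1)}\ge8$. There is an irreducible $N$-state source on which every policy in $\mathcal F(1)$ has average AoII at least $\Lambda/1100$. This holds without a rate constraint, and even if the threshold is redrawn whenever $\delta_t=0$.

*Proof.* See Appendix E. ∎

The source used here has a zero diagonal. It lies outside the family of sources simulated in [1].

## VII. Numerical Examples

We evaluate the bounds at $q=1/2$, the first-packet decoding probability in the experiments of [1].

For $N=4$, $8$ and $16$ and any $R\ge5/9$, the worst-case AoII is exactly $3$, $7$ and $15$. For $N=10^4$, the worst case is exactly $9999$ for every $R\ge0.027$.

For $N=64$, the harmonic policy has expected AoII at most $63$ on every source. On the source of Proposition 2, every single-threshold policy has average AoII above $1.9\times10^6$.

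## VIII. Conclusion

When $q\ge1/2$ and the rate exceeds a level of order $1/N$, the uniform i.i.d. source is the unique hardest irreducible Markov source. In that regime, neither dropping the Markov assumption nor hiding the source law increases the worst-case AoII. For $N\ge4$ and arbitrary decoders and rates, the worst case has order $N+1/(qR)$.

Two questions remain open. The constants $1/54$ and $135$ that bracket the critical rate are far apart. Also, we proved that $q\ge1/2$ is necessary only for $J_{\rm U}$, and a smaller $q$ may suffice for a known Markov source.

## Appendix

### A. Proof of Theorem 1(b)

We first show that $\Delta\equiv0$ forces the uniform source. Let $\pi$ be the stationary distribution, so that $H(s,s)=1/\pi_s$. If $\Delta\equiv0$, the equation $H(s,w)=1+\sum_{v\ne w}p_{s,v}H(v,w)$ becomes

$$\frac1{\pi_s}=1+\sum_v\frac{p_{s,v}}{\pi_v}-\frac{p_{s,w}}{\pi_w}\qquad\text{for all }s,w .$$

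Hence $p_{s,w}/\pi_w$ does not depend on $w$, which gives $p_{s,w}=\pi_w$. The equation then reads $1/\pi_s=N$.

Now let $P$ be any other irreducible source, and fix $s\ne w$ with $\Delta(s,w)\ne0$. Let $\psi'$ agree with the harmonic policy for $\delta_t\le1$. For $\delta_t\ge2$, let it deliver with probability

$$\frac{1+\frac12\operatorname{sgn}\Delta(S_t,W_t)}{\delta_t+1}\le\frac12 .$$

By (2),

$$\sum_{t<T}\mathbb E[\delta_t]\le(N-1)T-\frac{|\Delta(s,w)|}{2}\sum_{t<T}\Pr(S_t=s,\,W_t=w,\,\delta_t\ge2)+O(1). \tag{7}$$

By Markov's inequality, the expected number of slots with $\delta_t\le2N$ is at least $T/2-O(1)$. From any such slot, the following occurs within $2N$ slots with probability bounded away from zero:

1. The source reaches a state $v\ne w$ with $p_{v,w}>0$, and the estimate becomes or remains $v$.
2. The source moves to $w$, and $w$ is delivered.
3. The source follows a shortest path to $s$, with no further delivery.

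At the end of this pattern, the event in (7) holds. The sum of probabilities in (7) therefore grows linearly, and $\psi'$ has average AoII strictly below $N-1$.

At time zero, choose $\psi'$ with a small probability $\vartheta>0$. Otherwise use the policy of Theorem 1(a), whose rate is at most $\rho_N/q<R$. For small $\vartheta$, the mixture is feasible and has average AoII below $N-1$. ∎

### B. Proof of Proposition 1

In this proof, $\sum'$ runs over previously seen symbols $w\ne s_t$. Inside it, $x$, $a$ and $c$ denote the values at $w$ at time $t-1$, and $\beta=\beta_t(w)$. The restrictions on $K$ give

$$\gamma_t\le\min\{1/N,\ \omega_t/12\}.$$

**Implementability.** If $w\ne s_{t-1}$, then $a\ge2$ and $1-\beta\ge\frac{11}{12}\cdot\frac23>\frac12$.

If $w=s_{t-1}\ne s_t$, then $a=1/x$ and $\gamma_t\le(1-x)/12$. Hence $1-\beta=(1-\gamma_t)/(1+x)\ge\frac12$.

A sleeping transmitter delivers with probability at most $1/2$ when $k\ge2$. When $k=1$, it sleeps only in slots with $\delta_t=0$ and does not transmit in them.

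**A balance inequality.** Since $\beta x(a+1)=x+\gamma_tc$ and $c\le1$,

$${\sum}'\beta x(a+1)\le1-k\omega_t+N\gamma_t=1-(k-K)\omega_t\le1 . \tag{8}$$

Let $\sigma_0\triangleq1$ and $\sigma_t\triangleq x_{t-1}(s_t)$ for $t\ge1$. This is the probability that a new sleep begins in slot $t$. With $\omega_{-1}=0$,

$$\omega_t=\tfrac1k\sigma_t+\big(1-\tfrac1k\big)\omega_{t-1},\qquad\text{and hence}\qquad \sum_{t<T}\sigma_t\le\Omega+1. \tag{9}$$

**Proof of (5).** Let $\eta(u)\triangleq-u\ln u$ and $\Phi_t\triangleq\sum_wx_t(w)\ln a_t(w)$. Then $\Phi_{-1}=0$ and $\Phi_t\le\sum_wc_t(w)\le N$.

The term of $s_t$ in $\Phi_{t-1}$ is at most $\eta(\sigma_t)$, because $c\le1$. By (3) and (4),

$$\Phi_t-\Phi_{t-1}\ge{\sum}'x\ln\Big(1+\frac1a\Big)-{\sum}'\beta x\ln(a+1)+\eta(m_t+\omega_t)-\eta(\sigma_t).$$

The first sum is at least $\sum'x/(a+1)\ge m_t-\gamma_t$. By Jensen's inequality and (8), the second sum is at most $\eta(m_t)$.

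Concavity of $\eta$ and (9) give $\eta(\sigma_t)\le k\eta(\omega_t)-(k-1)\eta(\omega_{t-1})$. Therefore $\sum_{t<T}\eta(\sigma_t)\le\sum_{t<T}\eta(\omega_t)+k$. Summing the increments of $\Phi$ now yields

$$N+k\ge\sum_{t<T}\Big[m_t-\gamma_t-\big(\eta(m_t)+\eta(\omega_t)-\eta(m_t+\omega_t)\big)\Big].$$

Gibbs' inequality with reference distribution $(2/3,1/3)$ gives

$$\eta(m)+\eta(\omega)-\eta(m+\omega)\le m\ln\tfrac32+\omega\ln3 .$$

It follows that

$$\big(1-\ln\tfrac32\big)\sum_{t<T}m_t\le\big(\ln3+\tfrac1{12}\big)\Omega+N+k .$$

We have $1-\ln\frac32>0.594$ and $\ln3+\frac1{12}<1.182$, so $\sum_{t<T}m_t\le2\Omega+2(N+k)$. Since $\mathbb E[z_t]\le m_t+\omega_t$, inequality (5) follows.

**The time since waking.** Let $\alpha_t=0$ if the transmitter ends slot $t$ asleep. Otherwise, let $\alpha_t$ count the slots since it last woke, with $\alpha_t=1$ in the slot of waking. We claim that

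$$\mathbb E[\alpha_t\mathbf 1\{W_{t+1}=w\}]\le c_t(w)+Kx_t(w). \tag{10}$$

For unseen symbols, both sides vanish. For the others, the right side is $x_t(w)(a_t(w)+K)$, and we use induction on $t$.

For $w\ne s_t$, the left side is at most $(1-\beta)x(a+K+1)$, which equals the right side by (4). For $w=s_t$, inequality (8) bounds the left side by

$${\sum}'\beta x(a+1+K)+\omega_t\le1-(k-K)\omega_t+Km_t+\omega_t\le1+K(m_t+\omega_t).$$

This proves (10), and so $\mathbb E[\alpha_t]\le\sum_wc_t(w)+K$.

Rank the seen symbols by their latest occurrence, starting from rank $0$ for $s_t$. The symbol of rank $j$ last occurred at or before time $t-j$. Set $\gamma_t=0$ for $t<0$. Using $\gamma_t\le1/N$,

$$\sum_wc_t(w)\le\sum_{j=0}^{N-1}\prod_{i<j}(1-\gamma_{t-i})\le N-\sum_{j=0}^{N-1}\sum_{i<j}\Big(1-\frac1N\Big)^i\gamma_{t-i}.$$

The coefficients in the double sum add up to $N^2(1-1/N)^N$, which is at least $N^2/3$ for $N\ge6$.

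Now sum over $t<T$. Every $\gamma_\tau$ with $\tau\le T-N$ receives this full coefficient, and the remaining $\gamma_\tau$ add up to at most $1$. Since $\sum_{t<T}\gamma_t=K\Omega/N$,

$$\sum_{t<T}\mathbb E[\alpha_t]\le(N+K)T-\frac{NK}3\Omega+N^2 . \tag{11}$$

For $K=0$, this holds for every $N$, because $c_t\le1$.

**Proof of (6).** Cut the horizon into phases, each starting when a new sleep begins. A phase consists of $G\ge0$ slots that end asleep, followed by $L\ge0$ slots that end awake. Its sum of $\alpha_t$ is $L(L+1)/2$.

A phase starts with $\delta=0$, so its sum of $\delta_t+1$ is at most

$$\frac{(G+L)(G+L+1)}2\le(1+\varepsilon)\frac{L(L+1)}2+\Big(1+\frac1\varepsilon\Big)\frac{G(G+1)}2 .$$

Given the history at the start of the phase, the untruncated $G$ is geometric on $\{0,1,\dots\}$ with mean $k-1$. Thus $\mathbb E[G(G+1)/2]\le k(k-1)$. By (9), the expected number of phases is at most $\Omega+1$. Combining these facts with (11) proves (6). ∎

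### C. Proof of Theorem 4

**Part (a).** Take $K=0$ and $k=e/\rho$, and put $\theta\triangleq\rho/e$ and $A\triangleq1/\rho$. Every seen symbol has $c_t(w)=1$, so $x_t(w)=1/a_t(w)$.

We show by induction that $x_t(s_t)\le\rho$. If this holds before time $t$, then the symbol of rank $j$ at time $t-1$ has virtual age at least $A+j$. Since $\sum_wx_{t-1}(w)\le1$,

$$m_t\le\theta+\sum_{j\ge0}\frac1{A+j}\Big(\frac1{A+j+1}-\theta\Big)^+\le\theta+\int_A^{1/\theta}\Big(\frac1{v^2}-\frac\theta v\Big)dv=\rho-\theta .$$

The second inequality uses $\frac1{b(b+1)}-\frac\theta b\le\int_b^{b+1}(v^{-2}-\theta/v)\,dv$. Since $\omega_t\le\theta$, the induction is complete.

All virtual ages are therefore at least $1/\rho$, and all delivery probabilities are at most $\rho\le q$. Also $\mathbb E[z_t]\le x_t(s_t)\le\rho$, so $\mathbb E[y_t]\le R$ by (1). Inequality (6), with $\Omega\le T/k$ and $\varepsilon=\sqrt{k/N}$, gives the AoII bound.

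**Part (b).** Below, $C$ and all implied constants depend only on $N$. For a run of $T$ slots from a synchronized state, define

$$v\triangleq\Big(\sum_{t<T}\mathbb E[\delta_t]-(N-1)T,\ \ \sum_{t<T}\mathbb E[z_t]-\frac{135}NT\Big).$$

*Step 1: one policy for each multiplier.* We claim that for every $\mu\in[0,\infty)^2$, some implementable $\psi(k,K)$ satisfies

$$\langle\mu,v\rangle\le C\|\mu\|\quad\text{and}\quad\|v\|\le CT \tag{12}$$

for every sequence and every $T\ge1$. Put $\lambda=\mu_2/\mu_1$, with $\lambda=\infty$ if $\mu_1=0$.

If $\lambda\le N/9$, take $k=1$ and $K=9\lambda/N$. Letting $\varepsilon\to0$ in (6) gives $v_1\le9\lambda T/N-3\lambda\Omega+N^2$. By (5), $v_1+\lambda v_2\le C$.

If $N/9<\lambda\le\lambda_0\triangleq N^2/216$, take $k=K=18\lambda/N\in(2,N/12]$ and $\varepsilon=6K/N$. Then (6) gives

$$\sum_{t<T}\mathbb E[\delta_t+1]\le(1+\varepsilon)\Big[(N+K)T-\frac{NK}6\Omega\Big]+C\le\Big(N+\frac{15}2K\Big)T-3\lambda\Omega+C .$$

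Since $15K/2=135\lambda/N$, inequality (5) again yields $v_1+\lambda v_2\le C$.

If $\lambda>\lambda_0$, use the policy for $\lambda_0$. It has $k=N/12$, so (5) gives $\sum_{t<T}\mathbb E[z_t]\le36T/N+C$. Thus $v_2\le C$ and $v_1+\lambda_0v_2\le C$, and $\mu$ is a non-negative combination of $(0,1)$ and $(1,\lambda_0)$.

In all three cases, the displayed estimates also give $\|v\|\le CT$. This proves (12).

*Step 2: adapting the multiplier.* Use blocks $j=1,2,\dots$, where block $j$ has $j$ slots and starts with $\delta=0$. Between blocks, deliver with probability $1/2$ per slot until $\delta=0$.

In each block, start a pooled policy afresh. Let $v^{(j)}$ be its vector $v$ on the symbols of that block. The transmitter can compute $v^{(j)}$ when the block ends. For a fixed source sequence, it is the conditional expected excess cost of the block given the earlier history.

Let $Q_n\triangleq\sum_{j\le n}v^{(j)}$. In block $n$, use the policy of Step 1 for $\mu=Q_{n-1}^+$, the coordinatewise positive part. By (12), $\|Q_{n-1}\|=O(n^2)$, and

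$$\|Q_n^+\|^2\le\|Q_{n-1}^++v^{(n)}\|^2\le\|Q_{n-1}^+\|^2+O(n^2).$$

Hence $\|Q_n^+\|=O(n^{3/2})$ on every sample path.

*Step 3: the periods between blocks.* Some symbol repeats in any $N+1$ consecutive slots. Delivering it and holding it until it repeats has probability at least $2^{-N}$. The length $D$ of a period between blocks therefore has a uniformly bounded conditional second moment.

If block $j$ ends with AoII $\delta^\circ$, the following period costs at most $D(\delta^\circ+D)$ in AoII and $D$ in deliveries. The total AoII of the block is at least $(\delta^\circ)^2/2$, so $\mathbb E[\delta^\circ]=O(\sqrt j)$. The first $n$ periods thus have expected cost $O(n^{3/2})$.

Finally, let $n$ be least with $n(n+1)/2\ge T$. The first $n$ blocks and the periods between them cover the first $T$ slots. Costs are non-negative, $n(n+1)/2\le T+n$, and $n=O(\sqrt T)$. Both bounds follow. ∎

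### D. Proof of the Lower Bounds in Theorem 1

**Part (c).** If $\rho>1/6$, then $1/(54\rho)<N-1$ and there is nothing to prove. Otherwise, put $p=3\rho\le1/2$.

Split the alphabet into two groups of size at least two. In each slot, the source changes group with probability $p$. It then moves to a uniform state of its group other than its present state. This source is irreducible and changes value in every slot. Hence $r_t\equiv0$, and a feasible policy has $\sum_{t<T}\mathbb E[z_t]\le(\rho+o(1))T$.

Call slot $t$ *bad* if $S_t$ and $W_t$ are in different groups, and let $f_t$ be the probability of this. The probability that $S_t$ and $W_{t+1}$ are in different groups is at least $f_t-\mathbb E[z_t]$. Therefore

$$f_{t+1}\ge p+(1-2p)f_t-\mathbb E[z_t].$$

Summing shows that the number $F$ of bad slots before $T$ has $\mathbb E[F]\ge(1/3-o(1))T$.

A run of bad slots can begin only at a change of group, so the number $V$ of runs has $\mathbb E[V]\le pT$. A run of length $L$ contributes at least $L^2/2$ to the AoII. By the Cauchy–Schwarz inequality,

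$$\sum_{t<T}\mathbb E[\delta_t]\ge\frac{\mathbb E[F]^2}{2\,\mathbb E[V]}\ge\Big(\frac1{54\rho}-o(1)\Big)T .$$

**Part (d).** Let $\kappa\triangleq1-2q>0$. Suppose a policy has worst-case AoII at most $N-1+\varepsilon$ in the sense of Definition 1. We bound $\varepsilon$ below by a positive number that does not depend on the policy.

For given $s_0,\dots,s_t$, define $B_t(w)$ as in Theorem 2. Put

$$A_t\triangleq\sum_wB_t(w)=\mathbb E[\delta_t]+1,\qquad g_t\triangleq A_t-N\min_wB_t(w)\ge0 .$$

Then $A_{t+1}=A_t+1-B_t(s_{t+1})$ and $|B_t(w)-A_t/N|\le g_t$. Since $A_t$ grows by at most one per slot and has bounded averages, $A_T=O(\sqrt T)$ uniformly over sequences.

Draw a random sequence as follows. With probability $1/2$, take $s_{t+1}$ uniform, and otherwise take a minimizer of $B_t$. This uses only the earlier symbols, and not the outcomes of the policy's randomization. Writing $\mathsf E$ for expectation over the sequence,

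$$\mathsf E[A_{t+1}-A_t]=1-\frac{\mathsf E[A_t]}N+\frac{\mathsf E[g_t]}{2N}.$$

So the upper time average of $\mathsf E[g_t]$ is at most $2\varepsilon$. Moreover,

$$(A_{t+1}-N)^+\le(1-1/N)(A_t-N)^++g_t .$$

Hence $\xi_t\triangleq g_t+(A_t-N)^+/N$ has upper time-average expectation at most $4\varepsilon$. It satisfies $B_t(w)\le1+\xi_t$ for every $w$.

Let $n\triangleq\lceil4N/\kappa\rceil$. For each $t\ge n$, the pattern

$$s_{t-n+1}=\dots=s_t=1,\qquad s_{t+1}=2$$

has probability at least $(2N)^{-n-1}$. Fix a sequence with this pattern.

If $W_t\ne1$, then $\delta_t\ge n$. Thus $\Pr(W_t\ne1)\le A_t/n\le N(1+\xi_t)/n$. If $W_t=1$, then $\delta_{t+1}=1$ and $r_{t+1}=0$, so $W_{t+2}=1$ with probability at least $1-q$. Consequently,

$$1+\xi_{t+1}\ge B_{t+1}(1)\ge2(1-q)-\frac{2N}n(1+\xi_t)\ge1+\frac\kappa2-\xi_t .$$

So $\xi_t+\xi_{t+1}\ge\kappa/2$ whenever the pattern occurs. Averaging gives $\varepsilon\ge\kappa(2N)^{-n-1}/16>0$. ∎

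### E. Proof of Proposition 2

Let $M\triangleq\lfloor\Lambda/8\rfloor\ge1$ and $p\triangleq1/(3M)$. The states are pairs $(i,b)\in\mathbb Z_\ell\times\{0,1\}$. In every slot, $i$ increases by one and $b$ flips with probability $p$.

This source is irreducible, and equal values are at least $\ell$ slots apart. Since $r_t\equiv0$, we may mark each slot in advance as *erased*, independently with probability $1-q$.

Consider a window of $4M$ slots and the following two events.

1. During the first $3M$ slots, $b$ flips exactly once, and its new value first appears in one of the middle $M$ slots. This has probability $Mp(1-p)^{3M-2}\ge1/(3e)$.
2. The window contains no $\ell-1$ consecutive erased slots. This has probability at least $1-4M/\Lambda\ge1/2$.

The events are independent. We show that when both hold, the window contains $M$ consecutive slots with a wrong estimate.

Suppose there is no delivery in the first $3M$ slots. The estimate is then constant on them, so it is wrong throughout the first $M$ slots or throughout the third $M$ slots.

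Suppose instead that a delivery occurs at a slot $\tau$ among the first $3M$. If the window contained a later slot with $\delta=0$, let $t$ be the first one. The threshold has been reached at $\tau$, so the policy transmits in all of $\tau,\dots,t-1$. The last delivery before $t$ carries the value $S_t$, and hence occurs at or before $t-\ell$. It is followed by at least $\ell-1$ erased slots, contradicting event 2. The estimate is therefore wrong throughout the last $M$ slots.

Each window thus has expected total AoII at least $\frac1{6e}\cdot\frac{M(M+1)}2$. Dividing by $4M$, the average AoII is at least

$$\frac{M+1}{48e}\ge\frac{\Lambda}{384e}>\frac{\Lambda}{1100}.\qquad∎$$
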